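# Dimension-Free Semidefinite Relaxations for Semialgebraic Volume Optimization under Gaussian and Uniform Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semidefinite relaxations of Jasour and Lagoa for maximizing the volume of a parametrized semialgebraic set. For independent Gaussian or uniform variables, we prove that the relaxation order needed for additive accuracy $\varepsilon$ is bounded independently of the number $n$ of variables. For a fixed set defined by $o$ inequalities of degree $d$, order $\tilde O(o^3d^7/\varepsilon^3)$ suffices, and $\tilde O(o^3d^4/\varepsilon^3)$ suffices in the Gaussian case. Dimension-free bounds persist for a fixed number of design parameters, provided the defining polynomials stay uniformly away from the zero polynomial. They also persist under a containment constraint, if a violation of volume $\varepsilon$ is tolerated. No polynomial-time method can remove this tolerance unless P = NP. As a consequence, $k$-wise independent Gaussians $\varepsilon$-fool all polynomial threshold functions of degree $d$ with $k=\tilde O(d^4/\varepsilon^3)$. The best earlier bound known to us is doubly exponential in $d$.

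## I. Introduction

This paper asks how the cost of convex volume optimization grows with the number of uncertain variables. Jasour and Lagoa [1] consider sets

$$\mathcal S_i(a)=\{x\in\chi:\ p_{ij}(x,a)\ge0,\ j=1,\dots,o_i\},\qquad i=1,2,\tag{1}$$

where $x\in\mathbb R^n$ has distribution $\mu$ and $a\in\mathcal A=[-1,1]^m$ is a design parameter. Their problem is

$$\mathbf P^*_{\rm vol}=\sup\{\mu(\mathcal S_1(a)):\ a\in\mathcal A,\ \mathcal S_1(a)\subseteq\mathcal S_2(a)\}.\tag{2}$$

In probabilistic control, $x$ collects the initial states, uncertain parameters and disturbances, so $n$ is usually large. A relaxation of order $r$ has size $n^{O(r)}$ when $m$ is fixed. The decisive question is therefore whether the order needed for a given accuracy grows with $n$.

We show that it does not, when the coordinates of $x$ are independent and each is Gaussian or uniform. No convexity, sparsity or boundary regularity is assumed.

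- Without design parameters, the order is polynomial in the degree, the number of inequalities and $1/\varepsilon$ (Corollary 1).
- With design parameters and no containment constraint, the same order in $x$ suffices, up to logarithms of a conditioning constant $\kappa$. The order in $a$ depends on $m$ and $\kappa$, but not on $n$ (Theorem 1).
- With the containment constraint, a dimension-free order gives a value between $\mathbf P^*_{\rm vol}$ and the optimum with violation $\varepsilon$, plus $\varepsilon$ (Theorem 3).

All three results come from one certificate. For any polynomials $f_j$, the square

$$W=\Big(1+\sum_jp_jf_j^2\Big)^2\tag{3}$$

is feasible for the dual relaxation of the set $\{p_1\ge0,\dots,p_o\ge0\}$. Its integral is close to the volume as soon as $\sum_jp_jf_j^2$ is close, *in mean square*, to $0$ on the set and to $-1$ off it. Thus neither uniform approximation nor a Positivstellensatz in $x$ is needed. These are the two steps through which the dimension normally enters.

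### A. Previous Work

The volume hierarchy is due to Henrion, Lasserre and Savorgnan [2]. It was extended to chance optimization in [3] and to problem (2) in [1]. Korda and Henrion [4] obtained the rate $O(1/\log\log r)$. Schlosser, Tacchi and Lazarev [5] obtained algebraic rates, with and without the Stokes constraints studied in [6]. These estimates depend on the dimension. In [7], large dimensions are reached by exploiting sparsity. We know of no earlier dimension-free bound for these hierarchies with general polynomial constraints.

A related question in complexity theory asks how many moments determine the probability of a polynomial inequality. Dimension-free answers were found for degree one in [8] and degree two in [9]. For Gaussian variables and degree $d$, Kane [10] showed that $O_d(\varepsilon^{-4d\,7^d})$-wise independence suffices. His theorem does not supply sum of squares certificates. The generators of [11], [12] have much better dependence on $d$, but they average many independent samples and do not apply to an arbitrary distribution with matching moments. Deterministic approximation of the Gaussian probability itself is available by other methods [12], [13]. Our results concern what moments and semidefinite relaxations can certify.

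We use several earlier ideas. Squaring a mean-square approximation to make it one-sided goes back to Bazzi [14]. Restricting polynomials to random circles is due to Kane [15]. Lemma 4 is a form of the local hyperconcentration phenomenon of [11], [12], and its comparison of successive derivatives follows that work. Lemma 5 is the dual form of heat-smoothing estimates in [16], [17]. We prove both lemmas in the form required. The new step is to combine (3) with a conditional estimate of $|p_j|^{-1/2}$.

### B. The Sequel

Section II fixes notation and states the results that we quote. Section III gives the assumptions, and Section IV describes applications. Sections V and VI treat the moment relaxation and its dual, each with an example showing a limit of the results. Section VII concludes. The main proofs are in Appendices A to D.

## II. Notation and Preliminary Results

The letters $C,c$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides logarithmic factors, and $|\cdot|$ is the Euclidean norm of a vector or tensor.

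### A. Polynomial Functions

Let $\Sigma_{r,\rho}$ be the cone of sums of squares (SOS) of polynomials of degree at most $r$ in $x$ and $\rho$ in $a$.

For a family $p=(p_1,\dots,p_o)$, let $\mathcal{QM}_{r,\rho}(p)$ consist of the sums $\sigma_0+\sum_j\sigma_jp_j$ with SOS multipliers, in which each summand has degree at most $2r$ in $x$ and $2\rho$ in $a$. Similarly, $\mathcal Q_\rho\subset\mathbb R[a]$ is the quadratic module of $1-a_1^2,\dots,1-a_m^2$ truncated at degree $2\rho$.

### B. Measures and Moments

Throughout, $\mu=\mu_1\times\dots\times\mu_n$, where each $\mu_i$ is either the standard Gaussian measure or the uniform probability measure on $[-1,1]$. Its support is $\chi$, and $\|\cdot\|_q$ is the norm of $L^q(\mu)$. Affine changes of variables give general boxes and correlated Gaussians.

Let $T_t=e^{t\mathcal L}$, where $\mathcal L$ is the sum over the coordinates of

$$\partial_i^2-x_i\partial_i\quad\text{(Gaussian)},\qquad(1-x_i^2)\partial_i^2-2x_i\partial_i\quad\text{(uniform)}.$$

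This is a symmetric Markov semigroup. The eigenfunctions of $-\mathcal L$ are products of Hermite and Legendre polynomials. Each eigenvalue is an integer, and is at least the degree of its eigenfunction.

We write $(x,y)$ for the stationary pair at time distance $t$. Both points have law $\mu$, and

$$\mathbb E[h(x)\mid y]=T_th(y),\qquad\mathbb E[h(y)\mid x]=T_th(x).$$

### C. Preliminary Results on Measures and Polynomials

**Lemma 1** ([18, Theorems 7 and 8]). *For a log-concave probability measure, a nonzero polynomial $p$ of degree at most $d$, $u>0$ and $s\ge2$,*

$$\Pr\big(|p|\le u\|p\|_2\big)\le Cd\,u^{1/d},\qquad\|p\|_s\le(Cs)^d\|p\|_2.$$

This applies to $\mu$. If $T_t(p^2)(y)\le u^2$, then $|p(x)|\le2u$ with conditional probability at least $3/4$. Hence

$$\Pr\big(T_t(p^2)\le u^2\big)\le Cd\,(u/\|p\|_2)^{1/d}.\tag{4}$$

**Lemma 2** ([19], [20]). *For $2\le q<\infty$, the semigroup $T_\tau$ extends holomorphically to the sector $|\arg\tau|<\arccos(1-2/q)$, and is a contraction of complex $L^q(\mu)$ there.*

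**Lemma 3** ([21], with the constant of [22]). *For each $m$ there is $c(m)$ such that every $h\in\mathbb R[a]$ of degree at most $D\ge1$ with $0<h_{\min}\le h\le h_{\max}$ on $\mathcal A$ belongs to $\mathcal Q_\rho$ whenever $\rho\ge(2Dh_{\max}/h_{\min})^{c(m)}$.*

## III. Problem Statement

For a family $p$ of at most $o$ polynomials, put

$$\mathcal S_p(a)=\{x\in\chi:\ p_j(x,a)\ge0\ \text{for all }j\},\qquad V_p(a)=\mu(\mathcal S_p(a)).$$

Problem (2) without its containment constraint is $\mathbf P^*=\sup_{\mathcal A}V_p$. We allow $m=0$, which is the computation of a single volume.

**Assumption 1.** Each defining polynomial has degree at most $d\ge1$ in $x$ and at most $d_a\ge1$ in $a$, and

$$0<\kappa\le\|p_j(\cdot,a)\|_2\le1\qquad\text{for all }a\in\mathcal A.$$

Positive rescaling changes neither the sets nor the relaxations. The assumption therefore holds with some $\kappa$ whenever no $p_j(\cdot,a)$ is the zero polynomial. For $m=0$ we may take $\kappa=1$.

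Let $\gamma=4$ if all coordinates are Gaussian, and $\gamma=7$ otherwise. For $0<\varepsilon\le1$ define

$$\Lambda=\log\frac{3od}{\varepsilon\kappa},\qquad r(\varepsilon)=\Big\lceil C_0\frac{o^3d^\gamma}{\varepsilon^3}\Lambda^7\Big\rceil,\qquad\rho(\varepsilon)=\Big\lceil\big(d_ae^{d\Lambda}\big)^{c_m}\Big\rceil.\tag{5}$$

Here $C_0$ is a large absolute constant and $c_m$ depends only on $m$. The dimension $n$ does not appear in (5).

## IV. Applications in Systems and Control

### A. Probabilistic Control of Uncertain Systems

Consider a polynomial system with polynomial feedback over $N$ steps, with one polynomial state constraint at each step. As in [1], substituting the dynamics gives a family $p$ with $o=N$. The degrees $d,d_a$ are bounded in terms of $N$ and the degrees of the data.

For independent Gaussian or uniform uncertainties, and for fixed $N$, data degrees, $m$, $\kappa$ and $\varepsilon$, Theorem 1 gives one relaxation order that works for any number of states and disturbances. For linear dynamics with linear feedback and additive noise, $d$ is just the degree of the state constraints. The order in $x$ is then polynomial in $N$ and $\log(1/\kappa)$.

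### B. Partially Known Distributions

Full independence of many disturbances is hard to justify. Corollary 2 shows that a probability computed under $\mu$ remains valid within $\varepsilon$ under every distribution with the same low-order moments. The number of orders required does not depend on $n$.

### C. Regions of Attraction and Invariant Sets

In [1], these problems are written in the form (2), with the containment expressing decrease or invariance. Theorem 3 bounds from above the volume attainable by a given family of candidates that satisfies Assumption 1. Because of its tolerance, it does not certify that a particular candidate is invariant.

## V. Convex Problem on Measures and Moments

### A. Finite Semidefinite Program on Moments

Let $L$ be a linear functional on polynomials of degree at most $2r$ in $x$ and $2\rho$ in $a$. Let $L_a$ be a linear functional on polynomials of degree at most $2\rho$ in $a$. Consider the semidefinite program (SDP)

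$$\begin{aligned}\mathbf P_{r,\rho}=\sup\ &L(1)\\ \text{s.t. }&L\ge0\ \text{on }\mathcal{QM}_{r,\rho}(p),\\ &L_a\ge0\ \text{on }\mathcal Q_\rho,\qquad L_a(1)=1,\\ &L(\sigma)\le L_a\Big(\int\sigma\,d\mu\Big)\quad\text{for all }\sigma\in\Sigma_{r,\rho}.\end{aligned}\tag{6}$$

This is the relaxation of [1], [3] for $\mathbf P^*$, with the two degrees counted separately. Their relaxation of total order $r+\rho$ is at least as tight. The matrices in (6) have side at most $(n+1)^r(\rho+1)^m$.

**Theorem 1.** *Let Assumption 1 hold, $0<\varepsilon\le1$, $r\ge r(\varepsilon)$ and $\rho\ge\rho(\varepsilon)$. Then, for every $n$:*

1. $\mathbf P^*\le\mathbf P_{r,\rho}\le\mathbf P^*+\varepsilon$.
2. *Suppose that $V_p(a)\le\mathbf P^*-\eta|a-a^*|^2$ on $\mathcal A$, with $\eta>0$. For every feasible pair with $L(1)\ge\mathbf P^*$, the first-order moments $\hat a=(L_a(a_i))_i$ satisfy $|\hat a-a^*|^2\le\varepsilon/\eta$.*

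*Proof.* See Appendix D.

For $m=0$ we write $\mathbf P_r$ for the value of (6).

**Corollary 1.** *Let $\mathcal S$ be defined by $o$ nonzero polynomials of degree at most $d$. For every $n$ and $r\ge2$,*

$$0\le\mathbf P_r-\mu(\mathcal S)\le C\,o\,d^{\gamma/3}\,r^{-1/3}\log^{7/3}r.$$

**Corollary 2.** *Let $\mathcal S=\{x\in\mathbb R^n:\ p_j(x)\ge0\text{ for all }j\}$ be defined by $o$ nonzero polynomials of degree at most $d$, and take $\kappa=1$ in (5). If a probability measure $\nu$ has the same moments as $\mu$ up to degree $2r(\varepsilon/o)$, then $|\nu(\mathcal S)-\mu(\mathcal S)|\le\varepsilon$.*

*In particular, let $X$ be a $k$-wise independent vector of standard Gaussians, with $k\ge Cd^4\varepsilon^{-3}\log^7(3d/\varepsilon)$, and let $G$ be a standard Gaussian vector. Then every polynomial $p$ of degree at most $d$ satisfies*

$$\big|\Pr(p(X)\ge0)-\Pr(p(G)\ge0)\big|\le\varepsilon.$$

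*Proof.* See Appendix D.

### B. Illustrative Example

A classical quadrature argument shows that polynomial dependence on $d$ and $1/\varepsilon$ is necessary. Take $n=1$, $\mu$ Gaussian and $d\ge2$. The Gauss–Hermite rule $\nu$ with $r+1$ nodes matches the moments of $\mu$ up to degree $2r$. By Chebyshev's inequality, it gives mass at least $3/4$ to $[-2,2]$.

Its nodes are zeros of a solution of $u''+(r+\frac32-\frac{x^2}4)u=0$. By Sturm comparison, at most $C\sqrt r$ of them lie in $[-2,2]$. Choose the $\lfloor d/2\rfloor$ heaviest of these nodes, or all of them if there are fewer, and put $p=-\prod_i(x-x_i)^2$.

The set $\mathcal S=\{p\ge0\}$ has volume zero, and $L(h)=\int_{\mathcal S}h\,d\nu$ is feasible for (6). Therefore

$$\mathbf P_r-\mu(\mathcal S)\ge c\min(1,d/\sqrt r).$$

For one Gaussian inequality of degree $d\ge2$, the worst-case order for small $\varepsilon$ thus lies between $cd^2/\varepsilon^2$ and $\tilde O(d^4/\varepsilon^3)$.

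## VI. Dual Convex Problem on Function Space

Define the SDP-representable set

$$\mathcal W_{r,\rho}(p)=\{W\in\Sigma_{r,\rho}:\ W-1\in\mathcal{QM}_{r,\rho}(p)\}.$$

Every member majorizes the indicator function of $\mathcal S_p(a)$. The dual of (6) minimizes $\beta$ subject to $W\in\mathcal W_{r,\rho}(p)$ and $\beta-\int W\,d\mu\in\mathcal Q_\rho$. The following theorem is our central result.

**Theorem 2.** *Let Assumption 1 hold and $0<\varepsilon\le1$. There are $f_j\in\mathbb R[x,a]$ such that the polynomial $W$ in (3) belongs to $\mathcal W_{r(\varepsilon),\rho_0}(p)$, with $\rho_0\le(m+1)^3d_a^4e^{Cd\Lambda}$, and*

$$V_p(a)\le\int W(x,a)\,d\mu(x)\le V_p(a)+\varepsilon/2\qquad\text{for all }a\in\mathcal A.$$

*Proof.* See Appendix C.

### A. The Containment Constraint

Return to (2), with $o=o_1+o_2$. Put

$$v(a)=\mu\big(\mathcal S_1(a)\setminus\mathcal S_2(a)\big),\qquad\mathbf P^*_{\rm vol}(\varepsilon)=\sup\{\mu(\mathcal S_1(a)):\ a\in\mathcal A,\ v(a)\le\varepsilon\},$$

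with $\sup\varnothing=0$. We assume that (2) is feasible. Introduce the following families:

- $p^{(0)}$ consists of all the $p_{1j}$.
- $p^{(i)}=(p_{11},\dots,p_{1,i-1},-p_{1i})$ for $1\le i\le o_1$.
- $p^{(o_1+1)}$ consists of all the $p_{1j}$ and all the $p_{2j}$.

Consider the single SDP

$$\begin{aligned}\mathbf D_{r,\rho}=\inf\ &\beta\\ \text{s.t. }&W_i\in\mathcal W_{r,\rho}(p^{(i)}),\qquad0\le i\le o_1+1,\\ &\beta-\int W_0\,d\mu-\frac1\varepsilon\Big(\sum_{i\ge1}\int W_i\,d\mu-1\Big)\in\mathcal Q_\rho.\end{aligned}\tag{7}$$

**Theorem 3.** *Let all the polynomials in (1) satisfy Assumption 1. Let $0<\varepsilon\le1$ and $\varepsilon_0=\varepsilon^2/(o+2)$. If $r\ge r(\varepsilon_0)$ and $\rho\ge\rho(\varepsilon_0)$, then for every $n$,*

$$\mathbf P^*_{\rm vol}\le\mathbf D_{r,\rho}\le\mathbf P^*_{\rm vol}(\varepsilon)+\varepsilon.$$

*Proof.* See Appendix D.

### B. Illustrative Example

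The tolerance in Theorem 3 is needed for complexity reasons. Let $\mu$ be uniform and $m=1$. Given a graph on $\{2,\dots,n\}$ and an integer $k$, take

$$p_{11}=2a-x_1,\qquad p_{21}=k-\tfrac12-\tfrac14\sum_{\{i,j\}\text{ an edge}}(x_i-x_j)^2.$$

After scaling, Assumption 1 holds with $d=2$ and $\kappa=1/4$. The maximum over the cube of one quarter of the sum is the size of the largest cut.

If every cut has size less than $k$, then $\mathcal S_2=\chi$ and $\mathbf P^*_{\rm vol}=1$. Otherwise the containment holds only when $\mathcal S_1(a)$ is empty, and $\mathbf P^*_{\rm vol}=0$. Approximating $\mathbf P^*_{\rm vol}$ itself within less than $1/2$ is therefore NP-hard.

## VII. Conclusion

For independent Gaussian or uniform uncertainties, the order of the volume hierarchy can be chosen independently of the dimension. Without design parameters, it is polynomial in the degree, the number of inequalities and the inverse accuracy. Dimension-free bounds extend to a fixed number of design parameters under Assumption 1, and to containment constraints up to a tolerance.

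We have not determined the optimal exponents, treated other measures, or tried to make the constants practical. In particular, the gap between the rates $r^{-1/3}$ and $r^{-1/2}$ remains open.

## Appendix A: Conditional Concentration of Polynomials

The next lemma says that a slightly noisy observation of $x$ usually determines $p(x)$ with small *relative* error.

**Lemma 4.** *Let $p\ne0$ have degree at most $d$, and let $0<t\le e^{-4}$. Then*

$$\mathbb E\Big[1-\frac{(T_tp)^2}{T_t(p^2)}\Big]\le\begin{cases}Cd\log(2d)\sqrt t&\text{if }\mu\text{ is Gaussian},\\ Cd^2\log(2d)\log(1/t)\sqrt t&\text{in general}.\end{cases}$$

*Proof.* Write $B=d\log(2d)$.

**Step 1: trigonometric polynomials.** Let $\varphi$ be a trigonometric polynomial of degree at most $d$, and let $\theta$ be uniform on the circle. We claim that

$$\Pr\big(|\varphi^{(k)}(\theta)|>u^k|\varphi(\theta)|\ \text{for some }1\le k\le d\big)\le CB/u.\tag{8}$$

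Assume $\varphi\ne0$. Factor $e^{id\theta}\varphi(\theta)$ as a constant times $\prod_l(e^{i\theta}-z_l)$, with at most $2d$ factors. Put $\psi_l=|e^{i\theta}-z_l|^{-1}$ and $H=d+\sum_l\psi_l$.

For complex $|w|\le1$ we have $|e^{iw}-1|\le2|w|$, so $|\varphi(\theta+w)|\le e^{2H|w|}|\varphi(\theta)|$. Cauchy's estimate with radius $k/H\le1$ gives

$$|\varphi^{(k)}(\theta)|\le(e^2H)^k|\varphi(\theta)|.$$

It remains to show that $\Pr(H>u)\le CB/u$, and we may assume $u\ge4d$. Each $\psi_l$ satisfies $\Pr(\psi_l>s)\le C/s$. Hence some $\psi_l$ exceeds $u$ with probability at most $Cd/u$. If none does and $H>u$, then the terms $\psi_l\in(u/(8d),u]$ sum to more than $u/2$. The expectation of that sum is at most $CB$. Markov's inequality proves (8).

**Step 2: the Gaussian case.** Put $Q=T_tp$ and $\sigma^2=e^{2t}-1$. Expanding $p(e^{-t}y+\sqrt{1-e^{-2t}}\,z)$ in Hermite polynomials of $z$ gives

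$$T_t(p^2)-Q^2=\sum_{k=1}^d\frac{\sigma^{2k}}{k!}|\nabla^kQ|^2.\tag{9}$$

For $Q(y)\ne0$, define

$$\lambda(y)=\max_{1\le k\le d}\Big(\frac{|\nabla^kQ(y)|}{\sqrt{k!}\,|Q(y)|}\Big)^{1/k}.$$

Take an independent standard Gaussian vector $w$, and let $\varphi(\theta)=Q(y\cos\theta+w\sin\theta)$. Fix $y$ with $\lambda(y)>0$ and a maximizing $k$. As a function of $w$, the derivative $\varphi^{(k)}(0)$ is a polynomial of degree $k$ with leading form $\nabla^kQ(y)[w,\dots,w]$. Its $L^2$ norm is at least that of its top Hermite component, which is

$$\sqrt{k!}\,|\nabla^kQ(y)|=k!\,\lambda^k|Q(y)|.$$

By Lemma 1, with probability at least $1/2$ over $w$,

$$|\varphi^{(k)}(0)|\ge(c/k)^kk!\,\lambda^k|Q(y)|\ge(c\lambda/e)^k|\varphi(0)|.$$

Rotating the pair $(y,w)$ preserves its law and translates $\theta$. So (8) applies at $\theta=0$ after averaging over the pair, and $\Pr(\lambda>u)\le CB/u$.

By (9), the quantity in the lemma is at most $\mathbb E\min(1,4\sigma^2\lambda^2)$. Integrating the tail bound shows that this is at most $CB\sigma\le CB\sqrt t$.

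**Step 3: lifting the uniform coordinates.** Represent each uniform coordinate as the height of a uniform point on $S^2$. Let $\Omega$ be the resulting product of Gaussian lines and spheres. Extend $\mathcal L$ to $\Omega$ by using the Laplacian on each sphere. On functions of the height this is the Legendre operator, so the extension agrees with $\mathcal L$ on functions of $x$.

Let the $X_\alpha$ be the derivatives along the lines together with the three rotation generators of each sphere. For a vector-valued polynomial $Q$ on $\Omega$, write $\nabla Q=(X_\alpha Q)_\alpha$. This operation does not increase the degree in the ambient coordinates.

We have $X_\alpha T_s=T_sX_\alpha$ for spheres and $X_\alpha T_s=e^{-s}T_sX_\alpha$ for lines. Consequently,

$$T_t|Q|^2-|T_tQ|^2=2\int_0^tT_s|\nabla T_{t-s}Q|^2\,ds\le2t\,T_t|\nabla Q|^2.\tag{10}$$

If $Q$ has degree at most $d$, then also

$$\mathbb E|\nabla Q|^2\le2d^2\,\mathbb E|Q|^2,\qquad\Pr\big(|\nabla Q|>u|Q|\big)\le CB/u.\tag{11}$$

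The first bound holds because the eigenvalues of $-\mathcal L$ on such polynomials are at most $d(d+1)$.

For the second, move each Gaussian coordinate as in Step 2, and rotate each sphere by the angle $\theta$ about an independent uniform axis. This defines a measure-preserving flow on the point and its auxiliary variables $w$. Let $\varphi(\theta)$ be the inner product of $Q$, evaluated along the flow, with an independent standard Gaussian vector $g$. It is a trigonometric polynomial of degree at most $d$, and

$$\varphi'(0)=\sum_\alpha w_\alpha\langle g,X_\alpha Q\rangle.$$

Given the point of $\Omega$, this variable has second moment at least $|\nabla Q|^2/3$. By Khinchin's inequality, its fourth moment is at most $C|\nabla Q|^4$. The Paley–Zygmund and Chebyshev inequalities show that, with probability at least $c$, both $|\varphi'(0)|\ge c|\nabla Q|$ and $|\varphi(0)|\le C|Q|$ hold. Now (8) gives the second bound in (11).

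**Step 4: successive derivatives.** Normalize $\|p\|_2=1$. Put

$$s_k(y)=\big(T_t|\nabla^kp|^2(y)\big)^{1/2},\qquad K=\lceil d\log_2(1/t)\rceil,\qquad u_0=\frac1{15\sqrt t}.$$

Fix $4d\le u\le u_0$. For $k\ge1$, let $E_k$ be the event that $s_k>us_{k-1}$ and $s_{k+1}\le us_k$.

On $E_k$, inequality (10) bounds the conditional variance of $\nabla^kp(x)$ by $s_k^2/100$. Hence, given $y$, we have $|\nabla^kp(x)|\ge s_k/2$ with probability at least $15/16$. Also, $|\nabla^{k-1}p(x)|\le2s_{k-1}$ with probability at least $3/4$. Thus

$$|\nabla^kp(x)|>\frac u4\,|\nabla^{k-1}p(x)|$$

with conditional probability at least $1/2$. By (11), $\Pr(E_k)\le CB/u$.

If $s_1>us_0$ and none of $E_1,\dots,E_{K-1}$ occurs, then $s_K>u^Ks_0$. By (11), $\mathbb Es_K^2\le(2d^2)^K$. Together with (4), this gives

$$\Pr(s_K>u^Ks_0)\le\Pr(s_0\le2^{-K})+\Pr\big(s_K>(u/2)^K\big)\le Cd\,2^{-K/d}+2^{-K}\le Cdt.$$

Since $t\le1/u$, it follows that $\Pr(s_1>us_0)\le CKB/u$. The same bound is trivial for $u<4d$.

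By (10), the quantity in the lemma is at most

$$\mathbb E\min\Big(1,\frac{2ts_1^2}{s_0^2}\Big)\le\Pr(s_1>u_0s_0)+\int_0^{u_0}4tu\,\Pr(s_1>us_0)\,du\le CKB\sqrt t.\qquad\blacksquare$$

## Appendix B: Approximation of Smoothed Functions

**Lemma 5.** *Let $0<t\le e^{-4}$, $s=\log(1/t)$ and $q=4s/(s-2)$. For every real $F\in L^q(\mu)$ and every integer $k\ge0$, there is a polynomial $f$ of degree at most $k$ with*

$$\|T_tF-f\|_q\le\exp(-ck\,t^{3/2})\,\|F\|_q.$$

*Proof.* Normalize $\|F\|_q=1$. By the Hahn–Banach theorem, it suffices to bound $\int h\,T_tF\,d\mu$ for $h$ in the unit ball of the dual of $L^q$ that annihilates all polynomials of degree at most $k$.

Put $U(\tau)=\int h\,T_\tau F\,d\mu$ and $\vartheta=\arccos(\frac12+\frac1s)$. By Lemma 2, $U$ is holomorphic and $|U|\le1$ in the sector $|\arg\tau|<\vartheta$. Since $s\ge4$, we have $\frac12<\cos\vartheta\le\frac34$, and hence $4\tan\vartheta>\pi$.

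The spectrum consists of integers, so $T_{\tau+2\pi i}=T_\tau$. Every vertical line with $\operatorname{Re}\tau>4$ meets the sector in a segment longer than $2\pi$. Therefore $U$ extends to a holomorphic function of $z=e^{-\tau}$ on the disk $|z|<e^{-4}$, bounded by $1$.

Its $j$th Taylor coefficient is $\int h\,\Pi_jF\,d\mu$, where $\Pi_j$ is the projection onto the eigenvalue $j$. This vanishes for $j\le k$. The Schwarz lemma gives $|U(\tau)|\le e^{-k}$ for $\operatorname{Re}\tau\ge5$. In particular, this holds on the arc $|\tau|=10$ of the sector.

The function

$$\log|U(\tau)|+k\operatorname{Re}\big[(\tau/10)^{\pi/(2\vartheta)}\big]$$

is subharmonic in the part of the sector where $|\tau|<10$. Its upper limit is nonpositive on the two sides, at the vertex and on the arc. By the maximum principle,

$$|U(t)|\le\exp\big(-k(t/10)^{\pi/(2\vartheta)}\big).$$

Finally, $\pi/(2\vartheta)\le3/2+C/s$ and $t^{1/s}=e^{-1}$, so $(t/10)^{\pi/(2\vartheta)}\ge ct^{3/2}$. ∎

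## Appendix C: Proof of Theorem 2

**Step 1: the certificate.** For arbitrary $f_j$, put $h=\sum_jp_jf_j^2$. Then

$$W=(1+h)^2,\qquad W-1=h^2+2\sum_jp_jf_j^2.\tag{12}$$

If the $f_j$ have degree at most $k$ in $x$ and $k_a$ in $a$, then $W\in\mathcal W_{d+2k,\,d_a+2k_a}(p)$. This gives the lower bound in the theorem.

Fix $a\in\mathcal A$. For $I\subseteq\{1,\dots,o\}$, let $\mathbf e_I$ be the indicator vector of $I$ divided by $\sqrt{|I|}$, with $\mathbf e_\varnothing=0$. Put

$$I(x)=\{j:\ p_j(x,a)<0\},\qquad z=\big(\sqrt{|p_j|}\,f_j\big)_j-\mathbf e_{I(x)}.$$

Then

$$h=-|\mathbf e_{I(x)}|^2-2\langle\mathbf e_{I(x)},z\rangle+\sum_j\operatorname{sgn}(p_j)\,z_j^2.$$

On $\mathcal S_p(a)$ this gives $|1+h|\le1+|z|^2$. At the other points of $\chi$ it gives $|1+h|\le2|z|+|z|^2$. Therefore

$$\int W\,d\mu\le V_p(a)+8\,\mathbb E|z|^2+2\,\mathbb E|z|^4.\tag{13}$$

It remains to choose the $f_j$ so that $z$ is small.

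**Step 2: estimating $|p_j|^{-1/2}$ from a noisy point.** Let $\varepsilon'=c_1\varepsilon/o$, where $c_1$ is a small absolute constant fixed at the end. Choose

$$\sqrt t=\frac{c_2\,\varepsilon'}{d^{(\gamma-1)/3}\Lambda^2},\qquad\delta=\kappa\sqrt{\varepsilon'}\,(\varepsilon'/d)^d.$$

For a sufficiently small $c_2$, depending on $c_1$, we have $t\le e^{-4}$ and the bound in Lemma 4 is at most $\varepsilon'$. Once $c_1,c_2$ are fixed, $\log(1/t)\le C\Lambda$ and $\log(1/\delta)\le Cd\Lambda$. The constants in (14), (15) and the display between them do not depend on $c_1$.

Define the following functions of $y$:

$$M_j=T_tp_j,\qquad N_j=\sqrt{T_t(p_j^2)+\delta^2},\qquad\Delta_j=1-\frac{M_j^2}{N_j^2},$$

$$\omega_j=\frac{\max(-M_j,0)}{N_j},\qquad b=\frac{\omega}{\max(1,|\omega|)},\qquad F_j=\frac{b_j}{\sqrt{N_j}}.$$

The vector $b$ is the projection of $\omega$ onto the unit ball, and $0\le F_j\le\delta^{-1/2}$. We have

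$$\Delta_j\le1-\frac{M_j^2}{T_t(p_j^2)}+\frac{\delta^2}{N_j^2}.$$

The last term is at most $\varepsilon'$ unless $T_t(p_j^2)\le\delta^2/\varepsilon'$. By (4) and Assumption 1, that event has probability at most $C\varepsilon'$. Together with Lemma 4, this gives

$$\mathbb E\Delta_j\le C\varepsilon'.\tag{14}$$

Let $J(y)=\{j:\ M_j<0\}$. Put $\epsilon_j=-1$ for $j\in J(y)$ and $\epsilon_j=1$ otherwise, and set

$$Z_j=\frac{p_j(x)}{N_j(y)},\qquad\xi_j=Z_j-\epsilon_j.$$

Then $\mathbb E[\xi_j^2\mid y]\le2(1-|M_j|/N_j)\le2\Delta_j$.

Consider the vector $w=(\sqrt{|p_j(x)|}\,F_j(y))_j=(\sqrt{|Z_j|}\,b_j)_j$. We compare it with $\mathbf e_{I(x)}$ in three steps.

- Since $|b|\le1$ and $(\sqrt{|Z_j|}-1)^2\le\min(|\xi_j|,\xi_j^2)$, we have $|w-b|^l\le|\xi|^2$ for $l=2,4$.
- Projection onto the unit ball is 1-Lipschitz and sends the indicator vector of $J(y)$ to $\mathbf e_{J(y)}$. For $j\in J(y)$ we have $0\le1-\omega_j\le\Delta_j\le1$. Hence $|b-\mathbf e_{J(y)}|^2\le\min(4,\sum_j\Delta_j)$.
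- The distance $|\mathbf e_{J(y)}-\mathbf e_{I(x)}|$ is at most $2$. It vanishes when $|\xi|<1$, because then $I(x)=J(y)$.

With (14), these estimates give

$$\mathbb E|w-\mathbf e_{I(x)}|^l\le Co\varepsilon',\qquad l=2,4.$$

Put $g_j=T_tF_j$. Then $\mathbb E[w\mid x]=(\sqrt{|p_j|}\,g_j)_j$, so Jensen's inequality yields

$$\mathbb E\Big|\big(\sqrt{|p_j|}\,g_j\big)_j-\mathbf e_{I(x)}\Big|^l\le Co\varepsilon',\qquad l=2,4.\tag{15}$$

**Step 3: polynomials in $x$.** Take $s,q$ as in Lemma 5, so that $\frac14=\frac1{2s}+\frac1q$ and $q\le8$. For every function $u$, Hölder's inequality and Lemma 1 give

$$\big\|\sqrt{|p_j|}\,u\big\|_4\le\|p_j\|_s^{1/2}\|u\|_q\le(Cs)^{d/2}\|u\|_q.\tag{16}$$

With the constant in (16), set $\alpha=\sqrt{\varepsilon'}/(o\,(Cs)^{d/2})$. Then $\log(1/\alpha)\le Cd\Lambda$.

By Lemma 5, for each $a\in\mathcal A$ there are polynomials $f_{j,a}(x)$ with $\|f_{j,a}-g_j(\cdot,a)\|_q\le\alpha/2$. Their degree is at most

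$$k=\Big\lceil Ct^{-3/2}\log\frac{2}{\alpha\sqrt\delta}\Big\rceil\le C\,\frac{o^3d^\gamma}{\varepsilon^3}\,\Lambda^7.$$

Thus $d+2k\le r(\varepsilon)$ if $C_0$ is large. The bound stays polynomial in $d$ because the exponentially small quantities $\alpha$ and $\delta$ enter only through a logarithm.

**Step 4: polynomials in $a$.** If $m=0$, use the polynomials of Step 3. Otherwise, for $a,a'\in\mathcal A$ put

$$D_j=\Big(T_t\big[(p_j(\cdot,a)-p_j(\cdot,a'))^2\big]\Big)^{1/2}.$$

Between $a$ and $a'$, both $M_j$ and $N_j$ change by at most $D_j$. Since $N_j\ge\delta$, the quantity $\omega_j$ changes by at most $2D_j/\delta$. Hence $F_j$ changes by at most $3\delta^{-3/2}\sum_iD_i$.

Markov's polynomial inequality, applied in each parameter, and Assumption 1 give

$$\|p_i(\cdot,a)-p_i(\cdot,a')\|_2\le d_a^2\,\|a-a'\|_{\ell^1}.$$

By Lemma 1 and the contractivity of $T_t$, we obtain

$$\|g_j(\cdot,a)-g_j(\cdot,a')\|_q\le d_a^2\,e^{Cd\Lambda}\,\|a-a'\|_{\ell^1}.$$

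Let $B_{a'}(a)$ be the tensor Bernstein basis on $\mathcal A$ of degree $D$ in each variable, indexed by its grid points $a'$. On $\mathcal A$ these polynomials are nonnegative and sum to one, and

$$\sum_{a'}B_{a'}(a)\,\|a-a'\|_{\ell^1}\le m/\sqrt D.$$

Define

$$f_j(x,a)=\sum_{a'}B_{a'}(a)\,f_{j,a'}(x).$$

For some $D\le m^2d_a^4e^{Cd\Lambda}$, we have $\|f_j(\cdot,a)-g_j(\cdot,a)\|_q\le\alpha$ for every $a\in\mathcal A$. The degree in $a$ is at most $mD$, which gives the stated bound on $\rho_0$.

**Step 5: conclusion.** By (16) and the choice of $\alpha$, the vector $(\sqrt{|p_j|}\,(f_j-g_j))_j$ has $L^4$ norm at most $\sqrt{\varepsilon'}$. With (15), this gives

$$\mathbb E|z|^2+\mathbb E|z|^4\le Co\varepsilon'=Cc_1\varepsilon,$$

where $C$ does not depend on $c_1$. For small $c_1$, inequality (13) proves the theorem. ∎

## Appendix D: Proofs of Theorems 1 and 3 and the Corollaries

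By Lemma 3, we may choose $c_m$ so that $\rho(\varepsilon)\ge\rho_0$ and the following holds:

> (∗) A polynomial in $a$ of degree at most $2\rho_0$ that is positive on $\mathcal A$, with ratio of maximum to minimum at most $4/\varepsilon$, belongs to $\mathcal Q_{\rho(\varepsilon)}$.

**Proof of Theorem 1.** For $a\in\mathcal A$, let $L_a$ be evaluation at $a$, and let $L(h)=\int_{\mathcal S_p(a)}h(x,a)\,d\mu$. This pair is feasible for (6), so $\mathbf P_{r,\rho}\ge\mathbf P^*$.

Take $W$ from Theorem 2 and put $U(a)=\int W\,d\mu$. Every feasible pair satisfies

$$L(1)\le L(W)\le L_a(U).$$

On $\mathcal A$, the polynomial $\mathbf P^*+\varepsilon-U$ takes values in $[\varepsilon/2,2]$. By (∗) it belongs to $\mathcal Q_\rho$, so $L_a(U)\le\mathbf P^*+\varepsilon$. This proves part 1, and gives the same bound for the dual program.

Under the hypothesis of part 2, the same argument applies to $\mathbf P^*+\varepsilon-U-\eta|a-a^*|^2$. Since $L_a(U)\ge L(1)\ge\mathbf P^*$, it gives $\eta\,L_a(|a-a^*|^2)\le\varepsilon$. Positivity of $L_a$ on squares gives $|\hat a-a^*|^2\le L_a(|a-a^*|^2)$. ∎

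**Proof of Corollary 1.** Take $\varepsilon=C_1\,o\,d^{\gamma/3}r^{-1/3}\log^{7/3}r$. If $\varepsilon\ge1$, use $\mathbf P_r\le1$. Otherwise $\Lambda\le C\log r$, so $r(\varepsilon)\le r$ for a large absolute $C_1$. Now apply Theorem 1. ∎

**Proof of Corollary 2.** Apply Theorem 2 with $m=0$ and accuracy $\varepsilon/o$. By (12), $W$ majorizes the indicator of $\mathcal S$ on all of $\mathbb R^n$. Hence

$$\nu(\mathcal S)\le\int W\,d\nu=\int W\,d\mu\le\mu(\mathcal S)+\varepsilon/o.$$

The complement of $\mathcal S$ is covered by the $o$ sets $\{p_1\ge0,\dots,p_{i-1}\ge0,\ -p_i\ge0\}$. Their $\mu$-measures sum to $1-\mu(\mathcal S)$, because zero sets of nonzero polynomials are $\mu$-null. Applying the same bound to each of them gives $\nu(\mathcal S)\ge\mu(\mathcal S)-\varepsilon$.

For the last assertion, a $k$-wise independent vector has the correct moments up to degree $k$. Take $o=1$; the case $p=0$ is trivial. ∎

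**Proof of Theorem 3.** Up to null sets, the sets $\mathcal S_{p^{(i)}}(a)$ with $i\ge1$ partition the complement of $\mathcal S_1(a)\setminus\mathcal S_2(a)$ in $\chi$. Therefore

$$\Phi(a):=\mu(\mathcal S_1(a))-\frac{v(a)}\varepsilon=V_{p^{(0)}}(a)+\frac1\varepsilon\Big(\sum_{i\ge1}V_{p^{(i)}}(a)-1\Big).$$

Every feasible $\beta$ in (7) is at least $\Phi^*:=\sup_{\mathcal A}\Phi$. Also $\Phi^*\ge\mathbf P^*_{\rm vol}$, since $v=0$ at every feasible point of (2).

Choose each $W_i$ by Theorem 2 with accuracy $\varepsilon_0$, and put

$$U=\int W_0\,d\mu+\frac1\varepsilon\Big(\sum_{i\ge1}\int W_i\,d\mu-1\Big).$$

On $\mathcal A$,

$$\Phi\le U\le\Phi+\frac{\varepsilon_0}2\Big(1+\frac{o+1}\varepsilon\Big)\le\Phi+\frac\varepsilon2.$$

Hence $\Phi^*+\varepsilon-U$ takes values in $[\varepsilon/2,\,3/\varepsilon]$. The ratio of these bounds is at most $4/\varepsilon_0$. By (∗) at accuracy $\varepsilon_0$, this polynomial belongs to $\mathcal Q_\rho$, so $\mathbf D_{r,\rho}\le\Phi^*+\varepsilon$.

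Finally, $\Phi(a)\le\mathbf P^*_{\rm vol}(\varepsilon)$ if $v(a)\le\varepsilon$, and $\Phi(a)<0$ otherwise. Thus $\Phi^*\le\mathbf P^*_{\rm vol}(\varepsilon)$. ∎
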